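# Doubly exponential convergence of greedy link-based influence maximization with uniform thresholds and bounded link shares

Claude

*Autonomous unpublished manuscript*

## Abstract

In the link-based influence maximization problem (LIM), a spreader creates new links in a linear threshold network. Oostenbroek et al. proved that the spread is monotone and submodular for uniform thresholds, which gives their greedy algorithm GLIM the guarantee $1-1/e$. We strengthen this result. Suppose that thresholds are uniform and that each link in an optimal set of $k$ links carries at most a share $p<1$ of the incoming weight of its target. For $p=1/2$, GLIM obtains at least $0.707$ of the optimal gain in spread with $k$ links, and $0.999$ with $3k$ links. For fixed $p$, the worst-case number of links it needs for a fraction $1-\varepsilon$ is
$$k\left(\frac{-\ln(1-p)}{p}\,\ln\ln\frac1\varepsilon+O(1)\right),$$
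whereas submodularity gives $k\ln(1/\varepsilon)$. We also determine the exact worst-case ratio for every relative budget when the shares of the other links are unrestricted. Finally, for uniform thresholds and unit weights, we give a randomized algorithm with ratio $0.772$, up to sampling error, that needs no bound on the shares.

## Introduction

A professional who promotes a health program can approach only a few organizations, and an organization that is approached may still decline. Oostenbroek, van der Leij, Meertens, Diks and Wortelboer [1] modeled this situation as LIM. In their model a new link competes with the existing influences on its target, so that it usually persuades only with some probability. Here we show that this uncertainty improves the performance guarantee of greedy selection.

### Current literature

**Submodularity of the spread.** Kempe, Kleinberg and Tardos [2] proved that the spread in the linear threshold model is a monotone submodular function of the seed set. Mossel and Roch [3] extended this to all monotone submodular activation functions. Theorems 1 and 2 of [1] establish the same two properties for LIM with uniform thresholds. Other ways of adding links are studied in [4, 5].

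**Guarantees for greedy algorithms.** By the analysis of Nemhauser, Wolsey and Fisher [6], $\beta k$ greedy steps secure a fraction $1-e^{-\beta}$ of the best gain from $k$ elements. About $k\ln(1/\varepsilon)$ steps therefore suffice for a fraction $1-\varepsilon$, which is optimal for general monotone submodular functions [7, 8]. Conforti and Cornuéjols [9] improved the ratio for bounded curvature, but a bound on link shares does not keep the curvature away from 1. For seed selection in the linear threshold model, the greedy ratio tends to $1-1/e$ even on undirected graphs [10].

**Concave coverage.** The closest results are due to Dudycz et al. [11] and Barman, Fawzi and Fermé [12]. They use linear programming to obtain the ratio $(1-e^{-p})/p$ for coverage in which every attempt succeeds with the same probability $p$. For $p=1/2$ this is about $0.787$. It exceeds our ratio for GLIM, but gives no information about greedy selection. Indeed, for the related multi-coverage objective, greedy can remain near $1-1/e$ although linear programming does better [13].

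### Beyond submodularity

Our main result, Theorem 1, replaces $1-e^{-\beta}$ by a function that is strictly larger whenever the links used for comparison have shares below 1. It also allows unequal costs and a family of non-uniform threshold distributions, two extensions raised in [1]. For unit costs and shares bounded away from 1, Theorem 2 deduces that the shortfall of GLIM decays doubly exponentially. Theorem 3 shows that both results are sharp for the gain in spread under uniform thresholds. To our knowledge, these greedy bounds are also new for probabilistic coverage. Theorem 4 raises the approximation ratio of LIM from $0.632$ to $0.772$, up to sampling error, for uniform thresholds and unit weights. This is the setting of the simulations in [1].

Section "Link-based influence maximization" describes the model and the structure of its target function. Section "Performance of optimization algorithms" contains the four theorems. Section "Discussion" addresses their limitations.

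## Link-based influence maximization

### Formal definition of LIM

Let $G=(V,E,w)$ be a directed graph with $n$ nodes, positive edge weights and a spreader $s$. The incoming weights at each node are normalized to sum to 1. The nodes draw independent thresholds with distribution function $F$. Initially only $s$ is active. Another node becomes active once the normalized weight of its active in-neighbors reaches its threshold.

A *candidate* is a node $v\ne s$ with $(s,v)\notin E$. Selecting it adds the edge $(s,v)$ with a prescribed weight $b_v>0$. We call
$$p_v=\frac{b_v}{b_v+\sum_{(u,v)\in E}w(u,v)}$$
the *share* of $v$. After selection, the new edge has normalized weight $p_v$, and the old normalized weights at $v$ are multiplied by $1-p_v$. The share equals 1 only if $v$ is a *source*, that is, a candidate without in-neighbors. If all old and new edges have weight 1 (*unit weights*), every other candidate has share at most $1/2$.

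The spread $\sigma(S)$ is the expected final number of active nodes after selecting $S$. We work with the *gain*
$$f(S)=\sigma(S)-\sigma(\emptyset),$$
and write $f(v\mid S)=f(S\cup\{v\})-f(S)$. A bound $f(S)\ge\rho f(O)$ with $\rho\le1$ implies $\sigma(S)\ge\rho\,\sigma(O)$.

Candidates have additive costs $c(v)>0$. Starting from the empty set, GLIM repeatedly adds an unselected candidate that maximizes $f(v\mid S)/c(v)$. For unit costs this is the algorithm of [1]. Gains are evaluated exactly unless we state otherwise.

We say that the thresholds have *order* $r$ if
$$F(x)=1-\sum_{i=1}^r\pi_i(1-x)^i$$
for some probability vector $\pi$. Order 1 is the uniform distribution, and order $r$ includes Beta$(1,r)$.

### Structure of the spread in LIM

The first lemma adapts the triggering sets of [2] and the reverse reachable sets of [14] to the renormalization in LIM.

For uniform thresholds we use a *reverse walk*. It starts at a node $u$ and repeatedly moves to an in-neighbor drawn according to the normalized weights of $G$. It stops at $s$, at a source, or at a node it has visited before. Let $R(u)$ be the set of visited nodes.

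**Lemma 1.** *For thresholds of order $r$, the gain is a finite sum*
$$f(S)=\sum_R\omega_R\Big(1-\prod_{v\in S}(1-\alpha_{R,v})\Big),\qquad \omega_R\ge0,\quad 0\le\alpha_{R,v}\le1-(1-p_v)^r. \tag{1}$$
*For uniform thresholds,*
$$f(S)=\sum_{u\in V}\mathbb E\Big[\mathbf 1\{s\notin R(u)\}\Big(1-\prod_{v\in S\cap R(u)}(1-p_v)\Big)\Big]. \tag{2}$$

*Proof.* Give each $v\ne s$ an independent number $N_v\sim\pi$ of slots. Fill each slot independently with an in-neighbor drawn according to the normalized weights, leaving it empty if there is none. A set of normalized weight $x$ at $v$ then occupies some slot with probability $F(x)$. Let $v$ become active one step after the first of its occupants does.

This process has the same law as the threshold process. To see this, fix a possible sequence of active sets. Let $x_t$ be the normalized weight at $v$ of the set at time $t$, with $x_{-1}=0$. In both processes, the probability of the sequence is a product over $v\ne s$. The factor is $F(x_{t-1})-F(x_{t-2})$ if $v$ becomes active at time $t$, and $1-F(x_\infty)$ if it never does.

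The slots after selecting $S$ can be generated from those of $G$: overwrite each slot of each $v\in S$ by $s$, independently with probability $p_v$. Let $R(u)$ consist of $u$ and the nodes reachable from $u$ through the original slots.

If no slot of a node in $R(u)$ is overwritten, then $u$ becomes active exactly when $s\in R(u)$. Otherwise, take a path from $u$ to a nearest node with an overwritten slot. This path is intact, so $u$ becomes active. Given the original slots, the activation probability of $u$ thus increases by
$$\mathbf 1\{s\notin R(u)\}\Big(1-\prod_{v\in S\cap R(u)}(1-p_v)^{N_v}\Big).$$
Taking expectations and summing over $u$ gives (1). If all $N_v=1$, then $R(u)$ is traced by the reverse walk, which gives (2). ∎

Each term of (1) is monotone and submodular, so Lemma 1 contains the two theorems of [1]. To use the bound on $\alpha_{R,v}$, fix $q\in(0,1]$ and define
$$h(y)=\inf_{j=0,1,2,\dots}\big((1-q)^j+jqy\big),\qquad 0\le y\le1,$$
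with $0^0=1$. If $q=1$, then $h(y)=y$. If $q<1$, comparing consecutive terms shows that term $j\ge1$ attains the infimum on $[(1-q)^j,(1-q)^{j-1}]$. In both cases $h$ is continuous, concave and nondecreasing, with $h(0)=0$ and $h(1)=1$.

For equal probabilities, the first inequality below corresponds to the linear constraints in [11, 12].

**Lemma 2.** *For $y\in[0,1]$ and finitely many $\alpha_i\in[0,q]$,*
$$\prod_i(1-\alpha_i)+y\sum_i\alpha_i\ge h(y). \tag{3}$$
*If $q<1$ and $\kappa_q=q/\ln\frac1{1-q}$, then for $y\in(0,1]$,*
$$\kappa_q\,y\ln(e/y)\le h(y)\le y\big(1+\kappa_q\ln(1/y)\big). \tag{4}$$

*Proof.* The left side of (3) is affine in each $\alpha_i$. It is therefore minimized with all $\alpha_i\in\{0,q\}$, where it equals one of the terms defining $h$.

Put $b=jq/\kappa_q$. Since $\kappa_q\le1$, term $j$ satisfies
$$e^{-b}+\kappa_qby\ge\kappa_q(e^{-b}+by)\ge\kappa_q\,y\ln(e/y),$$
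where the last step minimizes over real $b$. The upper bound in (4) is concave in $y$ and agrees with $h$ at all points $(1-q)^j$. Between these points $h$ is linear, so the bound holds throughout. ∎

## Performance of optimization algorithms

### The guarantee of GLIM

The integral $\int_0^1dy/h(y)$ diverges, by (4) if $q<1$ and directly if $q=1$. Hence for each $\beta>0$ there is a unique $\delta>0$ with
$$\int_0^1\frac{dy}{\delta+h(y)}=\beta. \tag{5}$$
We define $\rho_q(\beta)=1/(1+\delta)$. For $q=1$ this equals $1-e^{-\beta}$. For $q<1$ it is strictly larger, because $h(y)>y$ on $(0,1)$.

**Theorem 1.** *Let the thresholds have order $r$. Let $O$ be a nonempty set of candidates with shares at most $p\le1$, and put $q=1-(1-p)^r$. The set $S$ selected by GLIM in any positive number of steps satisfies*
$$f(S)\ge\rho_q\big(c(S)/c(O)\big)\,f(O).$$
*If each step maximizes the gain per unit cost only up to an additive error $\eta\ge0$, the bound holds with $f(O)-\eta\,c(O)$ in place of $f(O)$.*

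The classical argument allows a greedy step to remove from $O$ as much value as the step gains. With uncertain links, a step can come close to this only on terms of (1) that contain many members of $O$. Such terms made the marginal gains of $O$ large at all earlier steps, so GLIM must have gained more at those steps. We account for this with time-dependent multipliers, in the spirit of the linear programming analyses in [6, 9].

*Proof.* Let $v_1,\dots,v_\ell$ be the selected nodes. Write $S_t=\{v_1,\dots,v_t\}$, $c_t=c(v_t)$ and $g_t=f(v_t\mid S_{t-1})$. If $O\subseteq S$, the claim follows from monotonicity, so assume otherwise. Define
$$D_t=f(S_t\cup O)-f(S_t),\qquad M_t=\sum_{o\in O\setminus S_t}f(o\mid S_t),\qquad B_t=c(O\setminus S_t)>0.$$
Submodularity and the greedy rule give
$$D_t\le M_t,\qquad M_{t-1}\le B_{t-1}(g_t/c_t+\eta). \tag{6}$$

We first bound the effect of one step. Put $H_t(y)=h(y)$ if $v_t\notin O$, and $H_t(y)=y$ if $v_t\in O$. We claim that for all $y\in[0,1]$,
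$$(D_{t-1}-D_t)-y(M_{t-1}-M_t)\le(1-H_t(y))\,g_t. \tag{7}$$
If $v_t\in O$, this holds because $D_{t-1}-D_t=g_t$ and $M_{t-1}-M_t\ge g_t$. If $v_t\notin O$, set
$$\gamma_R=\omega_R\,\alpha_{R,v_t}\prod_{v\in S_{t-1}}(1-\alpha_{R,v}),$$
so that $\sum_R\gamma_R=g_t$. By (1), the left side of (7) equals
$$\sum_R\gamma_R\Big(1-\prod_{o\in O\setminus S_t}(1-\alpha_{R,o})-y\sum_{o\in O\setminus S_t}\alpha_{R,o}\Big),$$
and (3) proves the claim.

Next we choose the multipliers. Let $\beta=c(S)/c(O)$, take $\delta$ from (5), and put
$$T(y)=\int_y^1\frac{dz}{\delta+h(z)},\qquad L_t=c(S\setminus S_t).$$
The function $T$ decreases strictly from $\beta$ to $0$. Define $y_0=0$ and
$$T(y_t)=\min\{T(y_{t-1}),\,L_t/B_t\}.$$
Then $0=y_0\le\dots\le y_\ell=1$, and $T(y_t)\le L_t/B_t$ for all $t\ge0$. We claim that
$$(y_t-y_{t-1})\,B_{t-1}/c_t\le\delta+H_t(y_t). \tag{8}$$
This is clear if $y_t=y_{t-1}$. Otherwise $T(y_t)=L_t/B_t$, and since $h$ is nondecreasing,
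$$\frac{y_t-y_{t-1}}{\delta+h(y_t)}\le T(y_{t-1})-T(y_t)\le\frac{L_t+c_t}{B_{t-1}}-\frac{L_t}{B_t}. \tag{9}$$
There are two cases.

If $v_t\notin O$, then $B_t=B_{t-1}$. The right side of (9) is $c_t/B_{t-1}$, which gives (8).

If $v_t\in O$, then $B_t=B_{t-1}-c_t$. The right side of (9) is now $c_t(1-T(y_t))/B_{t-1}$. From $h\le1$ we obtain $T(y)\ge(1-y)/(1+\delta)$, and hence
$$(\delta+h(y_t))(1-T(y_t))\le(\delta+h(y_t))\,\frac{\delta+y_t}{1+\delta}\le\delta+y_t.$$
This gives (8) again.

Finally, let $\Phi_t=D_t-y_tM_t$, so that $\Phi_0=f(O)$ and $\Phi_\ell\le0$. By (6), (7) and (8),
$$\begin{aligned}\Phi_{t-1}-\Phi_t&=(D_{t-1}-D_t)-y_t(M_{t-1}-M_t)+(y_t-y_{t-1})M_{t-1}\\&\le(1+\delta)g_t+\eta\,c(O)(y_t-y_{t-1}).\end{aligned} \tag{10}$$
Summing over $t$ yields $f(O)\le(1+\delta)f(S)+\eta\,c(O)$. ∎

As an example, take uniform thresholds, unit costs and $p=1/2$. This covers every network with unit weights and no sources. With $h_j=(j+2)/2^{j+1}$, the integral in (5) equals
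$$\sum_{j\ge1}\frac2j\ln\frac{\delta+h_{j-1}}{\delta+h_j}.$$
The terms after the sixteenth contribute at most $2^{-16}/\delta$. For $\delta=0.4144$, $0.036$ and $0.001$, the sum is below $0.9999$, $1.99$ and $2.79$, respectively. This gives Table 1.

**Table 1. Guaranteed fraction of the best gain from $k$ links for $p=1/2$, rounded down.**

| Links selected by GLIM | $k$ | $2k$ | $3k$ |
|---|---|---|---|
| Submodularity [1, 6] | 0.632 | 0.864 | 0.950 |
| Theorem 1 | 0.707 | 0.965 | 0.999 |

The next theorem describes the rate of convergence.

**Theorem 2.** *In the setting of Theorem 1, assume unit costs, exact gains, $|O|=k$ and $p<1$. For $0<\varepsilon<1$, GLIM achieves $f(S)\ge(1-\varepsilon)f(O)$ whenever*
$$|S|\ge k\big(1+\kappa_q^{-1}\ln\ln(e/\varepsilon)\big).$$

*Proof.* By (4),
$$\int_0^1\frac{dy}{\varepsilon+h(y)}\le\int_0^\varepsilon\frac{dy}{\varepsilon}+\int_\varepsilon^1\frac{dy}{\kappa_q\,y\ln(e/y)}=1+\kappa_q^{-1}\ln\ln(e/\varepsilon)\le\frac{|S|}k.$$
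Thus $\delta\le\varepsilon$ in (5), and Theorem 1 gives a ratio of at least $1/(1+\varepsilon)\ge1-\varepsilon$. ∎

### Sharpness of the guarantee

Throughout this subsection, thresholds are uniform and costs are 1. We build our examples as set systems. Transferring them to networks takes some care, since a reverse walk that passes through a node shared by two sets may continue along either of them. We use existing links of the spreader to make such mixed walks negligible in (2).

**Lemma 3.** *Consider a finite family of nonempty subsets $R$ of a finite set $\Omega$, with weights $\omega_R>0$ and numbers $p_v\in(0,1]$ for $v\in\Omega$. Put*
$$\varphi(X)=\sum_R\omega_R\Big(1-\prod_{v\in R\cap X}(1-p_v)\Big).$$
*Suppose that some greedy run of $\ell$ steps on $\varphi$ selects $S$, and that $\varphi(S)<\xi\varphi(O)$ for a set $O\subseteq\Omega$ and a number $\xi$. Then, for some $m$, there is a LIM instance whose candidates are $m$ copies of each element of $\Omega$, such that:*

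1. *Under any tie-breaking, GLIM selects the set $\tilde S$ of all copies of $S$ in its first $m\ell$ steps. Moreover $f(\tilde S)<\xi f(\tilde O)$, where $\tilde O$ is the set of all copies of $O$.*
2. *All old edges have weight 1, and every candidate has exactly one in-neighbor. The copies of $v$ have share $p_v$ whenever $p_v<1$.*

*Proof.* We first remove ties. If the run is $v_1,\dots,v_\ell$, add each singleton $\{v_t\}$ with weight $\tau(\ell+1-t)/p_{v_t}$, where $\tau>0$. Then $v_t$ is the unique best choice at step $t$. For small $\tau$ we still have $\varphi(S)<\xi\varphi(O)$. Next, lower all $p_v$ that equal 1 so slightly that these finitely many strict inequalities persist.

We then remove short cycles from the bipartite incidence graph of elements and sets, by a standard covering construction. For a graph with edge set $\mathcal E$, replace each vertex $x$ by the vertices $(x,a)$ with $a\in\mathbb Z_2^{\mathcal E}$. For each edge $e=xx'$, join $(x,a)$ to $(x',a+\mathbf 1_e)$. A cycle in the new graph projects to a closed non-backtracking walk that uses every edge an even number of times. The edges of this walk contain a cycle, so the girth at least doubles.

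Let $J=\max|R|$. By iterating, we obtain an $m$-fold cover of girth greater than $2J$. Give the copied sets and elements their original weights and numbers $p_v$, and call the resulting function $\tilde\varphi$.

Each copy of $R$ contains one copy of each $v\in R$, and each copy of $v$ lies in one copy of each $R\ni v$. Consequently $\tilde\varphi(\tilde X)=m\varphi(X)$, and a copy of $v$ has marginal gain $\varphi(v\mid X)$ at $\tilde X$. Selecting a copy of $v$ leaves the marginal gains of its other copies unchanged and increases no marginal gain. Greedy therefore selects all copies of $v_1$, then all copies of $v_2$, and so on. At each step these copies are strictly better than every other element. It now suffices to approximate $\tilde\varphi$ arbitrarily well by a positive multiple of a gain function.

From here on, elements and sets are those of the cover. Say that $x$ *points to* $x'$ if $(x',x)$ is an edge, of weight 1. We build the network as follows.

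- Each element $v$ points only to its own *hub* $v'$. Its new link has weight $p_v/(1-p_v)$.
- Order each set $R$ cyclically. From the hub of each member, run a new path of pointers, called a *segment*, to the next member. The first segment has $(J-|R|+1)L$ interior nodes and the others have $L$. Thus $R$ has its own cycle, with $JL$ interior nodes.
- Let $z_R$ be the first interior node of the first segment of $R$. Add $n_R$ *leaves* that point to $z_R$.
- Every hub, interior node and leaf also points to $s$.

The candidates are exactly the elements, and property 2 holds.

A reverse walk from $z_R$ that avoids $s$ ends by closing a cycle. The number of such routes is independent of $L$. The probability of a route has a factor $1/2$ for each interior node, and its other factors are independent of $L$. The route around the cycle of $R$ thus has probability $\psi_R2^{-JL}$, with $\psi_R>0$ independent of $L$.

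Every other route visits at least $(J+1)L$ interior nodes. If it closes the cycle of another set, it has also traversed the first segment of $R$. If the cycle it closes uses segments of several sets, merge consecutive segments of the same set. This gives a closed non-backtracking walk in the incidence graph, of length at most twice the number of segments. By the girth condition, the cycle has more than $J$ segments.

Choose $n_R=\lceil N\omega_R/\psi_R\rceil$. The contribution of non-leaves to (2) does not depend on $N$. Hence, for every set $X$ of candidates,
$$\lim_{N\to\infty}\frac{2^{JL+1}}Nf(X)=\tilde\varphi(X)+O(2^{-L}).$$
Taking first $L$ and then $N$ large preserves all the strict inequalities above, which proves property 1. ∎

**Theorem 3.** *Assume uniform thresholds and unit costs, and fix $p\in(0,1)$.*

*(a) For every rational $\beta>0$ and every $\varepsilon>0$, there are a network and a set $O$ of candidates of share $p$ such that GLIM has $f(S)<(\rho_p(\beta)+\varepsilon)f(O)$ after $\beta|O|$ steps. Candidates outside $O$ may have larger shares.*

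*(b) There is a constant $K_p$ with the following property. For every sufficiently small $\varepsilon>0$, there are a network in which all candidates have share $p$ and a set $O$ such that GLIM still has $f(S)<(1-\varepsilon)f(O)$ at a step with*
$$|S|\ge|O|\big(\kappa_p^{-1}\ln\ln(1/\varepsilon)-K_p\big).$$
*For $p=1/2$ this network has unit weights.*

*Proof.* By Lemma 3, it suffices in each part to give a set system and one greedy run.

(a) Take $h$, $\delta$ and $T$ as before, with $q=p$. Let $k$ be large, with $\ell=\beta k$ an integer, and define $y_t$ by $T(y_t)=\beta-t/k$. Then
$$\delta+h(y_{t-1})\le k(y_t-y_{t-1})\le1+\delta. \tag{11}$$
For $1\le t\le\ell$, let $j_t\ge1$ attain the infimum defining $h(y_t)$. Since $y_t\ge\delta/k$, we have $j_t=O(\log k)$, so $j_t<k$. Put $g_1=1$ and $g_{t+1}=g_t(1-pj_t/k)$.

The ground set consists of a set $O$ of $k$ elements of share $p$, and elements $v_1,\dots,v_\ell$ of share 1. For each $t\le\ell$, spread weight $g_t$ evenly over the sets $\{v_t\}\cup X$ with $X\subseteq O$ and $|X|=j_t$. Give each singleton in $O$ weight $g_{\ell+1}/p$.

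After $v_1,\dots,v_{t-1}$ have been selected, every element of $O$ has marginal gain
$$g_{\ell+1}+\sum_{i=t}^{\ell}pj_ig_i/k=g_t.$$
Each $v_i$ with $i\ge t$ has marginal gain $g_i\le g_t$. Hence $v_1,\dots,v_\ell$ is a greedy run.

Apply the notation of the proof of Theorem 1 to $\varphi$. By the choice of $j_t$, (7) is an equality at $y=y_t$. Also $M_{t-1}=kg_t$, and $\Phi_\ell=0$ because only singletons remain uncovered. The identity in (10), together with (11), gives
$$\varphi(O)=\sum_{t=1}^\ell g_t\big(1-h(y_t)+k(y_t-y_{t-1})\big)\ge\sum_{t=1}^\ell g_t\big(1+\delta+h(y_{t-1})-h(y_t)\big).$$
By (11) and the uniform continuity of $h$, the right side is $(1+\delta-o(1))\varphi(S)$ as $k\to\infty$. This proves (a).

(b) Put $\lambda=\ln\frac1{1-p}$. For a large integer $I$, let $k=(I+2)^3$ and $\ell=\lfloor k\Gamma\rfloor$, where
$$\Gamma=\sum_{i=2}^I\frac{\lambda(2i-1)-\ln(2i^2/p)}{p\,i(i+2)}=2\kappa_p^{-1}\ln I+O(1). \tag{12}$$
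Implied constants depend only on $p$. The ground set consists of a set $O$ of $k$ elements of *kind* 1, and $\ell$ elements of each kind $i=2,\dots,I$. All shares equal $p$.

The sets form blocks $j=1,\dots,I$ with total weights
$$W_1=1/p,\qquad W_j=j^{-2}e^{\lambda j^2}\quad(j\ge2).$$
The weight of block $j$ is distributed according to the following random set. It contains a uniformly random $j^2$-element subset of $O$. Independently, it contains each element of kind $i\ge2$ with probability $j^2/k$ if $i<j$, with probability $j(j+1)/k$ if $i=j$, and never if $i>j$.

For a selected set $X$ disjoint from $O$, put
$$\mu_j=j^2\sum_{R\text{ in block }j}\omega_R(1-p)^{|R\cap X|}.$$
By independence, an unselected element of kind $i$ has marginal gain
$$\frac pk\sum_{j\ge1}\mu_j\quad(i=1),\qquad\frac pk\Big(\frac{\mu_i}i+\sum_{j\ge i}\mu_j\Big)\quad(i\ge2). \tag{13}$$

Suppose that a greedy run selects an element of $O$ within $\ell$ steps. Let $\tau_i$ be the number of steps that precede its first selection of kind at most $i$. Then $0=\tau_I\le\dots\le\tau_1<\ell$.

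Fix $i\ge2$ and consider the state after $\tau_{i-1}$ steps. The blocks below $i$ are untouched, so $\sum_{j<i}\mu_j\le(i/p)e^{\lambda(i-1)^2}$. Greedy now selects a kind below $i$, although kind $i$ is still available. By (13),
$$\mu_i\le2i\sum_{j<i}\mu_j\le(2i^2/p)\,e^{\lambda(i-1)^2}.$$

Initially $\mu_i=e^{\lambda i^2}$. So far it has been changed only by selections of kind $i$, of which there were at most $\tau_{i-1}-\tau_i$. Each multiplied it by $1-x$, where $x=p\,i(i+1)/k\le1/(i+2)$. Since
$$-\ln(1-x)\le\frac x{1-x}\le\frac{p\,i(i+2)}k,$$
the difference $\tau_{i-1}-\tau_i$ is at least $k$ times term $i$ of (12). Summing gives $\tau_1\ge k\Gamma\ge\ell$, a contradiction.

The set $S$ selected in $\ell$ steps therefore gains nothing from block 1, so $\varphi(S)\le\sum_{j=2}^IW_j$. On the other hand,
$$\varphi(O)=1+\sum_{j=2}^I(W_j-j^{-2})>\varphi(S)+\tfrac13,\qquad\varphi(O)\le2e^{\lambda I^2}.$$
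Hence $\varphi(S)<(1-e^{-\lambda I^2}/6)\varphi(O)$. Choose the largest $I$ with $e^{-\lambda I^2}/6\ge\varepsilon$. Then $2\ln I=\ln\ln(1/\varepsilon)+O(1)$, and (12) gives the stated number of steps. For $p=1/2$, the new links in Lemma 3 have weight 1. ∎

### Networks with sources

If the optimal set contains a source, then $p=1$ and Theorem 1 reduces to the classical bound. However, a reverse walk visits at most one source. We use this fact in a linear relaxation that extends those of [11, 12], and round it by the pipage method of Ageev and Sviridenko [15].

**Theorem 4.** *Assume uniform thresholds and unit weights, and let $k$ be at most the number of candidates. For $\varepsilon>0$, a randomized algorithm with running time polynomial in $n$ and $1/\varepsilon$ selects a set $S$ of $k$ candidates such that, with probability at least $1-2^{-n}$,*
$$f(S)\ge0.772\max_{|O|=k}f(O)-\varepsilon.$$

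*Proof.* Sample $N=\lceil6n^3/\varepsilon^2\rceil$ reverse walks from uniformly random nodes. For each walk that avoids $s$, record its set $R$ of candidates. For a vector $x$ with an entry in $[0,1]$ for each candidate, define
$$P(x)=\frac nN\sum_R\Big(1-\prod_{v\in R}(1-p_vx_v)\Big).$$
By (2), Hoeffding's inequality and a union bound, with probability at least $1-2^{-n}$ we have $|P(\mathbf 1_X)-f(X)|\le\varepsilon/2$ for all $X$.

Let $z_R=1-x_v$ if $R$ contains a source $v$, and $z_R=1$ otherwise. Let $a_R$ be the sum of $p_vx_v$ over the members of $R$ that are not sources. Their shares are at most $1/2$. Put
$$U(z,a)=\min\Big\{1,\ 1-z+a,\ 1-\frac{3z}4+\frac a2,\ 1-\frac z2+\frac a4\Big\}.$$
We maximize $\frac nN\sum_RU(z_R,a_R)$ subject to $\sum_vx_v=k$, which is a linear program.

For integral $x$, the value $U(z_R,a_R)$ is at least the corresponding term of $P$. If $z_R=0$, both equal 1. If $z_R=1$, apply (3) with $q=1/2$ and $y=1,\frac12,\frac14$, where $h(y)=1,\frac34,\frac12$. The value of the program is therefore at least $\max_{|O|=k}P(\mathbf 1_O)$.

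For arbitrary $x$, the term of $P$ belonging to $R$ is at least $1-z_Re^{-a_R}$. We claim that
$$1-ze^{-a}\ge0.772\,U(z,a)\qquad(0\le z\le1,\ a\ge0). \tag{14}$$
For fixed $z$, the left side is concave and nondecreasing in $a$. The function $U$ is linear between the points $a=0,\ z/2,\ z,\ 2z$, and constant afterwards. It thus suffices to check these points. The case $a=0$ is immediate, and the others read
$$ze^{-z/2}-0.386z\le0.228,\qquad ze^{-z}-0.193z\le0.228,\qquad ze^{-2z}\le0.228.$$
The third holds because $ze^{-2z}\le1/(2e)$. The first two functions are concave on $[0,1]$, so they lie below their tangents. At $z=0.83$, the first has value below $0.2278$ and slope in $(0,0.0004)$. At $z=0.64$, the second has value below $0.214$ and slope in $(-0.004,0)$. Both tangents stay below $0.228$ on $[0,1]$, which proves (14).

An optimal solution $x$ of the program hence has $P(x)\ge0.772\max_{|O|=k}P(\mathbf 1_O)$. If $x$ is not integral, it has two fractional entries. Along the line that raises one and lowers the other equally, $P$ is a polynomial of degree at most two with a nonnegative quadratic coefficient. We can therefore move to an end of the feasible segment without decreasing $P$, which makes another entry integral.

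After at most $n$ moves we reach $\mathbf 1_S$ with $|S|=k$. The two sampling errors together cost at most $\varepsilon$. ∎

## Discussion

Several restrictions of these results deserve attention.

First, the exactness of $\rho_p(\beta)$ in Theorem 3(a) uses candidates of large share outside $O$. If all shares are at most $p$, Theorem 3(b) shows that the number of links in Theorem 2 is optimal up to an additive $O(k)$ for uniform thresholds. The exact ratio at $\beta=1$ in that class remains open and may exceed $\rho_p(1)$.

Second, our guarantees hold for both the gain and the total spread, but Theorem 3 concerns the gain only. Its networks contain cycles and many existing links of the spreader. Better bounds may hold for acyclic networks or for an initially isolated spreader.

Third, with unequal costs Theorem 1 is expressed in the amount that GLIM has spent, which need not match a prescribed budget. Its improvement over the classical bound also diminishes as the order $r$ of the thresholds grows.

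Finally, Theorem 3 limits GLIM and not other algorithms, and we do not claim that the constant in Theorem 4 is optimal.

## Conclusion

The uncertain persuasion that motivates LIM gives its target function more structure than submodularity. For uniform thresholds and shares at most a fixed $p<1$, GLIM beats $1-1/e$, and the worst-case number of links it needs to come within a factor $1-\varepsilon$ of the best $k$-link gain is of order $k\ln\ln(1/\varepsilon)$. For uniform thresholds and unit weights, a ratio of $0.772$ is attainable on every network, up to sampling error.
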